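\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbf B}
\newcommand{\dd}{\mathbf d}
\newcommand{\NN}{\mathcal N}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Subtransversality of Arbitrary Closed Sets in Finite Dimensions\\ as Strong CHIP in a Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study subtransversality of finitely many closed sets without any convexity or regularity assumption. For each $n$-dimensional normed space $\X$ and each integer $k\ge0$, we construct one $C^k$ mapping $f$ from $\X$ into a Hilbert space and represent every closed set as the preimage under $f$ of a closed linear subspace. The representation preserves intersections, and it transfers a uniform form of subtransversality in both directions. Consequently, closed subsets of $\X$ are subtransversal at a point if and only if their lifted normal cones, which lie in the Hilbert space, satisfy the strong CHIP at that single point. Property (G) is not needed. We then determine the limits of such liftings. A $C^k$ lifting into a Hilbert space can bound the lifted constant by a multiple of the $\sigma$-th power of the original one exactly when $\sigma>k+n/2$. Every Banach space has a lifting, but the target can be Asplund only if the space is finite-dimensional. As applications in finite dimensions, we characterize subtransversality by linear convergence of the lifted cyclic projections, and we give a one-point dual criterion for error bounds of locally Lipschitz inequality systems.
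\end{abstract}

\section{Introduction and background material}

\subsection{Definitions and notation}

All spaces are real and nonzero. For a Banach space $\X$, we write $\X^*$ for its dual and $\B_{\X}$ for its closed unit ball. The open and closed balls with center $x$ and radius $r$ are $\B(x,r)$ and $\B[x,r]$. Besides the distance $\dd(x,S)$ from a point to a set, we use its truncation
$$\dd_1(x,S):=\min\{1,\dd(x,S)\}.$$
The Fr\'echet and limiting normal cones are denoted by $\hat N(S,x)$ and $N(S,x)$. For a convex set both are the normal cone of convex analysis. For a closed subspace $C$ this cone is the annihilator $C^\perp$ at every point of $C$.

Throughout, $A_1,\dots,A_m$ are closed sets and $A:=\bigcap_{i=1}^mA_i$ is nonempty. The collection is \emph{subtransversal} at $\bar x\in A$ if there are $\tau\ge1$ and $r>0$ with
\begin{equation}\label{sub}
\dd(x,A)\le\tau\max_i\dd(x,A_i)\qquad\forall x\in\B(\bar x,r).
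\end{equation}
We shall use two global constants. The first, $\tau(A_1,\dots,A_m)$, is the least $\tau\ge1$ such that
$$\dd_1(x,A)\le\tau\max_i\dd_1(x,A_i)\qquad\forall x\in\X.$$
The second, $\kappa(A_1,\dots,A_m)$, is defined in the same way with $\dd$ in place of $\dd_1$. Each is $+\infty$ if no such number exists.

\subsection{A short survey of dual characterizations of subtransversality}

\noindent\textbf{Convex sets}\smallskip

Closed convex sets have the \emph{strong conical hull intersection property} (strong CHIP) at $x\in A$ if $N(A,x)=\sum_iN(A_i,x)$. Cones $K_1,\dots,K_m\subseteq\X^*$ have \emph{property (G)} with constant $\lambda$ if $(\sum_iK_i)\cap\B_{\X^*}\subseteq\lambda\sum_i(K_i\cap\B_{\X^*})$. The following classical theorem links these notions (see \cite{BBL,BDL,WTY}).

\medskip
\noindent\textbf{Theorem A.} \emph{Closed convex sets $A_1,\dots,A_m$ in a Banach space are subtransversal at $\bar x\in A$ if and only if, at all $x\in A$ near $\bar x$, they have the strong CHIP and their normal cones have property (G) with a constant independent of $x$.}
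\medskip

Property (G) cannot be omitted, even in finite dimensions \cite{BBT}.

\medskip\noindent\textbf{Nonconvex sets}\smallskip

Wei, Th\'era and Yao \cite{WTY} asked whether Theorem A has a counterpart for general closed sets, and they identified the choice of a normal cone as the first obstacle. They showed that subtransversality does not imply the Fr\'echet form of the strong CHIP, and that it does not follow from the limiting form. They obtained an equivalence for convex-composite sets
\begin{equation}\label{cc}
A_i=f^{-1}(C_i),
\end{equation}
where $f$ is a $C^1$ mapping between Asplund spaces, $\nabla f(\bar x)$ is surjective, and the sets $C_i$ are closed and convex. Their proof passes from the sets $A_i$ to the sets $C_i$ and applies Theorem A to the latter.

Zheng and Ng \cite{ZN} had earlier treated subsmooth sets. For arbitrary closed sets, normal cones are known to give necessary conditions \cite{WTY,WTY2} and sufficient conditions \cite{KLT}. Exact criteria are available in terms of nonlocal slopes at infeasible points \cite{Kr}. Example \ref{ex} below shows that the usual normal cones at points of $A$ cannot decide subtransversality.

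\medskip\noindent\textbf{Projection methods}\smallskip

For convex sets in a Hilbert space, subtransversality is essentially equivalent to linear convergence of projection methods \cite{BB,LTT}. For nonconvex sets, the convergence theorems require regularity of the sets or a stronger form of transversality; see, for instance, \cite{DIL}.

\subsection{Main results and organization of the paper}

We show that in finite dimensions the passage to convex sets is possible for \emph{all} closed sets. One smooth mapping $f$ into a Hilbert space gives \eqref{cc} for all closed sets at once, with closed \emph{subspaces} $C_i$, and $\tau(A_1,\dots,A_m)$ is finite exactly when $\kappa(C_1,\dots,C_m)$ is (Theorem \ref{main}). This yields a cone $\NN(S,x)$ in the Hilbert space, depending only on the germ of $S$ at $x$, such that
$$\{A_1,\dots,A_m\}\text{ is subtransversal at }\bar x\quad\Longleftrightarrow\quad\NN(A,\bar x)=\sum_{i=1}^m\NN(A_i,\bar x)$$
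(Theorem \ref{chip}). Unlike Theorem A, this criterion involves one point and no property (G).

The construction is optimal in the following respects. The range of exponents in our upper estimate of $\kappa$ by a power of $\tau$ is exact (Theorem \ref{sharp}). From dimension three on, no such estimate is possible if $C_i$ is simply the closed convex hull or the closed span of $f(A_i)$ in a Hilbert space (Theorem \ref{hull}). For an infinite-dimensional $\X$ a lifting still exists, but its target cannot be Asplund (Proposition \ref{free} and Theorem \ref{asplund}).

The closest precedent known to us is \L ojasiewicz's theorem on regularly situated sets \cite[Chapter I]{Mal}. It characterizes the H\"older version of \eqref{sub}, with an unspecified exponent, by a splitting of flat $C^\infty$ functions. Closed sets were represented as preimages of subspaces of a Hilbert space in \cite{DRT}, using the closed span of $f(S)$. Our construction borrows three ideas: partitions of unity at all scales, as in Assouad's embedding \cite{As}; continuous families of measures on the fibres of a zero-dimensional cover, as in Milyutin's lemma \cite{Pe}; and flows of finite energy on trees \cite{LP}.

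Section 2 collects the tools and defines liftings. Section 3 contains the main theorems, Section 4 the applications, and Section 5 some concluding comments.

\section{Preliminaries}

The first lemma relates the constant $\tau$ to subtransversality.

\begin{lemma}\label{loc}
\begin{itemize}
\item[\rm(i)] $\{A_1,\dots,A_m\}$ is subtransversal at $\bar x\in A$ if and only if $\tau(A_1^r,\dots,A_m^r)<\infty$ for some $r>0$, where $A_i^r:=A_i\cup(\X\setminus\B(\bar x,r))$.
\item[\rm(ii)] If $\dim\X<\infty$ and some $A_i$ is bounded, then $\tau(A_1,\dots,A_m)<\infty$ if and only if the collection is subtransversal at every point of $A$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $t(x):=\dd_1(x,\X\setminus\B(\bar x,r))$. Then $\dd_1(x,A_i^r)=\min\{\dd(x,A_i),t(x)\}$, and likewise for the intersection. Since $\tau\ge1$, inequality \eqref{sub} survives truncation of all distances by $t(x)$, and $t$ vanishes outside the ball. Conversely, the truncation has no effect near $\bar x$.

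(ii) Necessity is clear. For sufficiency, cover the compact set $A$ by finitely many open balls on which \eqref{sub} holds. Outside their union, the continuous function $\max_i\dd_1(\cdot,A_i)$ is positive, and it equals $1$ off a bounded set. It is therefore bounded away from zero there.
\end{proof}

The next lemma is classical (cf.\ \cite{BB,BBLe}). We include its short proof.

\begin{lemma}\label{lin}
Let $C_1,\dots,C_m$ be closed subspaces of a Banach space $\Y$, let $C:=\bigcap_iC_i$ and $\kappa:=\kappa(C_1,\dots,C_m)$.
\begin{itemize}
\item[\rm(i)] $\kappa<\infty$ if and only if $C^\perp=\sum_iC_i^\perp$. In this case $\{C_1^\perp,\dots,C_m^\perp\}$ has property (G).
\item[\rm(ii)] Let $\Y$ be a Hilbert space, let $P_i$ and $P$ be the orthogonal projections onto $C_i$ and $C$, and let $T:=P_m\cdots P_1$. Then $\kappa<\infty$ if and only if $\|T-P\|<1$. In this case $\|T^j-P\|\le(1-\frac1{m\kappa^2})^{j/2}$ for all $j\ge1$.
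\end{itemize}
\end{lemma}

\begin{proof}
(i) If $\kappa<\infty$, each $y^*\in C^\perp\cap\B_{\Y^*}$ is a subgradient of $\kappa\sum_i\dd(\cdot,C_i)$ at $0$, and the convex sum rule gives $y^*\in\sum_iC_i^\perp$. Conversely, if $C^\perp=\sum_iC_i^\perp$, the open mapping theorem gives property (G). Then $\kappa<\infty$ because $\dd(y,C)=\sup\{\langle y^*,y\rangle:y^*\in C^\perp\cap\B_{\Y^*}\}$.

(ii) For a unit vector $y_0\in C^\perp$ put $y_i:=P_iy_{i-1}$. Then
$$\dd(y_0,C_i)^2\le m\sum_{t=1}^m\|y_t-y_{t-1}\|^2=m(1-\|Ty_0\|^2).$$
Hence $\|T-P\|^2\le1-1/(m\kappa^2)$, and $T^j-P=(T-P)^j$. The converse follows from $(1-\|T-P\|)\,\dd(y,C)\le\|y-Ty\|\le\sum_i\dd(y,C_i)$.
\end{proof}

We also need two results from Banach space theory. Recall that the Lipschitz-free space of a metric space with base point $*$ is the canonical predual of the space of Lipschitz functions vanishing at $*$. It is the closed span of the evaluations $\delta_x$.

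\begin{lemma}[Rosenthal \cite{Ro}]\label{ros}
In a Banach space containing no isomorphic copy of $\ell^1$, every bounded sequence has a weakly Cauchy subsequence.
\end{lemma}

\begin{lemma}[Aliaga and Perneck\'a \cite{AP}]\label{ap}
Let $S_1,\dots,S_m$ be closed subsets of a bounded complete metric space, all containing its base point. In the Lipschitz-free space,
$$\textstyle\bigcap_i\overline{\rm span}\{\delta_x:x\in S_i\}=\overline{\rm span}\{\delta_x:x\in\bigcap_iS_i\}.$$
\end{lemma}

We now formalize a representation \eqref{cc} that serves all closed sets simultaneously.

\begin{definition}
A \emph{convex lifting} of $\X$ is a triple $(\Y,f,C)$, where $\Y$ is a Banach space, $f:\X\to\Y$ is continuous, and $C$ assigns a closed convex set $C(S)\subseteq\Y$ to each nonempty closed set $S\subseteq\X$. We require, for every such $S$ and every finite collection of closed sets with nonempty intersection $A$, that
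\begin{itemize}
\item[(L1)] $f^{-1}(C(S))=S$;
\item[(L2)] $C(A)=\bigcap_iC(A_i)$;
\item[(L3)] $\tau(A_1,\dots,A_m)<\infty$ if and only if $\kappa(C(A_1),\dots,C(A_m))<\infty$.
\end{itemize}
The lifting is \emph{linear} if every $C(S)$ is a subspace, and \emph{of class $C^k$} if $f$ is. It has \emph{order} $\sigma>0$ if there is $M$ such that $\kappa(C(A_1),C(A_2))\le M\tau(A_1,A_2)^\sigma$ for all intersecting pairs. The \emph{lifted normal cone} to $S$ at $x\in S$ is
$$\NN(S,x):=\bigcup_{r>0}N\big(C(S\cap\B[x,r]),f(x)\big)\subseteq\Y^*.$$
\end{definition}

\begin{remark}
By (L2), $C$ preserves inclusions. The cones in the last union therefore increase as $r$ decreases, and $\NN(S,x)$ depends only on the germ of $S$ at $x$.
\end{remark}

The following example explains why we leave $\X^*$.

\begin{example}\label{ex}
In the Euclidean plane let $L:=\R\times\{0\}$ and
$$A_1:=L\cup\{(s,s^2)\}_{s\in\R},\quad A_2:=L\cup\{(s,s^2+s^4)\}_{s\in\R},\quad A_3:=L\cup\{(s,-s^2)\}_{s\in\R}.$$
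Then $A_1\cap A_2=A_1\cap A_3=L$. At every point of $L$, the Fr\'echet and limiting normal cones of all four sets equal $\{0\}\times\R$. The pair $\{A_1,A_3\}$ satisfies \eqref{sub} with $\tau=1$. The pair $\{A_1,A_2\}$ is not subtransversal at the origin, since $(s,s^2)\in A_1$ is at distance $s^2$ from $L$ and at most $s^4$ from $A_2$.
\end{example}

\section{Subtransversality and Strong CHIP of Arbitrary Closed Sets}

Our principal result is the following.

\begin{theorem}\label{main}
Let $\dim\X=n<\infty$, let $k\ge0$ be an integer, and let $k<\gamma<\sigma-n/2$. There are a separable Hilbert space $\Y$, a linear lifting $(\Y,f,C)$ of class $C^k$ and a constant $M$ such that, for every finite collection of closed sets with nonempty intersection,
\begin{equation}\label{two}
M^{-1}\tau(A_1,\dots,A_m)^\gamma\le\kappa(C(A_1),\dots,C(A_m))\le M\sqrt m\,\tau(A_1,\dots,A_m)^\sigma.
\end{equation}
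\end{theorem}

An equivalent norm changes $\tau$ by a bounded factor, so we take $\X=\R^n$ with the maximum norm. We first describe the lifting and prove three lemmas. Fix an integer $b\ge2$ so large that
\begin{equation}\label{K}
K:=2\cdot8^nb^{n+2\gamma}\le b^{2\sigma}.
\end{equation}

\noindent\textbf{Cubes.} For $j\ge0$ put $r_j:=b^{-j}$. A \emph{cube of level $j$} is an open set $Q=\B(c_Q,4r_j)$ with $c_Q\in r_j\Z^n$, and we write $r_Q:=r_j$. We write $Q'\Subset Q$ if $\overline{Q'}\subseteq Q$. In this case $Q'$ has higher level than $Q$, and the vertices of both cubes lie in $r_{Q'}\Z^n$. Hence
\begin{equation}\label{margin}
Q'\Subset Q,\ x\in Q'\quad\Longrightarrow\quad\B[x,r_{Q'}]\subseteq Q.
\end{equation}
A cube $Q$ is \emph{adjacent} to $x$ if $\|x-c_Q\|\le r_Q$. Every point has an adjacent cube of every level, and such a cube satisfies
\begin{equation}\label{adj}
\B(x,3r_Q)\subseteq Q\subseteq\B(x,5r_Q).
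\end{equation}
If cubes $Q$ and $Q'$ of levels $j$ and $j+1$ are adjacent to the same point, then $Q'\Subset Q$, because $5/b<3$.

\medskip\noindent\textbf{Nodes.} A \emph{node} is a finite sequence of cubes $w=(Q_0,\dots,Q_l)$ with $Q_{i+1}\Subset Q_i$. The first cube may have any level, and levels may be skipped. Put $|w|:=l$ and $Q_w:=Q_l$, and let $j(w)$ be the level of $Q_w$. The \emph{children} of $w$ are the nodes obtained by appending one cube. They form a set ${\rm ch}(w)$, and $w$ is their \emph{parent}. On the countable set $W$ of all nodes, define the weight
$$R(w):=b^{-2\gamma|w|}\,b^{(n+1)(j(w)-|w|)}.$$
For each $t\ge1$, a node $w$ has at most $(8b^t)^n$ children $v$ with $j(v)=j(w)+t$. Therefore
$$\sum_{v\in{\rm ch}(w)}\frac{R(w)}{R(v)}\le\sum_{t\ge1}(8b^t)^n\,b^{2\gamma}\,b^{-(n+1)(t-1)}\le K.$$
Let $\mathbb H$ be the Hilbert space of functions $y:W\to\R$ with $\|y\|^2:=\sum_wR(w)y(w)^2<\infty$. By the Cauchy--Schwarz inequality,
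\begin{equation}\label{CS}
R(w)\Big(\sum_{v\in E}|y(v)|\Big)^2\le K\sum_{v\in E}R(v)y(v)^2\qquad\forall E\subseteq{\rm ch}(w).
\end{equation}
Thus $(Dy)(w):=y(w)-\sum_{v\in{\rm ch}(w)}y(v)$ defines a bounded operator on $\mathbb H$.

\medskip\noindent\textbf{The lifting.} Let $\Y:=\ker D$ be the space of flows. For a nonempty closed set $S$, put
$$W_S:=\{w\in W:Q_w\cap S\ne\emptyset\},\qquad C(S):=\{y\in\Y:y(w)=0\ \ \forall w\notin W_S\}.$$
This is a closed subspace of $\Y$. Choose a $C^\infty$ function $\phi\ge0$ supported in $[-1,1]^n$ with $\sum_{z\in\Z^n}\phi(\cdot-z)=1$, and let $\phi_Q(x):=\phi((x-c_Q)/r_Q)$. Call a node $w=(Q_0,\dots,Q_l)$ \emph{regular} if each $Q_i$ has level $i$. Define
$$f(x)(w):=\begin{cases}\prod_{i=0}^l\phi_{Q_i}(x)&\text{if $w$ is regular},\\0&\text{otherwise}.\end{cases}$$
If $f(x)(w)\ne0$, then $Q_w$ has level $|w|$ and is adjacent to $x$.

\begin{lemma}\label{l1}
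The mapping $f$ takes values in $\Y$ and is of class $C^k$. Conditions (L1) and (L2) hold.
\end{lemma}

\begin{proof}
Let $\Phi_i(x):=(\phi(b^ix-z))_{z\in\Z^n}\in\ell^2(\Z^n)$. These mappings are $C^\infty$ and satisfy $0<\|\Phi_i(x)\|\le1$. For some $L\ge1$, their derivatives of order $q\le k$ have norm at most $(Lb^i)^q$.

Any sequence of cubes of levels $0,\dots,l$ that are all adjacent to $x$ is a node. Hence the restriction of $f(x)$ to $\{w:|w|=l\}$ is identified isometrically with
\begin{equation}\label{tensor}
b^{-\gamma l}\,\Phi_0(x)\otimes\dots\otimes\Phi_l(x).
\end{equation}
By the Leibniz rule, the derivative of \eqref{tensor} of order $q\le k$ has norm at most
$$b^{-\gamma l}L^q(1+b+\dots+b^l)^q\le(2L)^qb^{(q-\gamma)l}.$$
These bounds are summable in $l$ because $\gamma>k$. So $f$ is a $C^k$ mapping into $\mathbb H$.

If $f(x)(w)=0$, then $f(x)$ vanishes on ${\rm ch}(w)$. If $f(x)(w)\ne0$, then every cube $Q$ of level $|w|+1$ with $\phi_Q(x)\ne0$ satisfies $Q\Subset Q_w$, and these values $\phi_Q(x)$ sum to $1$. In both cases $(Df(x))(w)=0$.

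If $x\in S$, every node in the support of $f(x)$ belongs to $W_S$. If $x\notin S$, then by \eqref{adj} the nodes $w$ in this support with $|w|$ large do not. This proves (L1).

Clearly $C(A)\subseteq\bigcap_iC(A_i)$. Let $y\in\bigcap_iC(A_i)$ and $y(w)\ne0$. Since $Dy=0$, there are nodes $w=w_0,w_1,\dots$ with $w_{t+1}\in{\rm ch}(w_t)$ and $y(w_t)\ne0$. The closures of their last cubes shrink to a point $x\in Q_w$. Each of these cubes meets each $A_i$, so $x\in A$. Thus $w\in W_A$, and (L2) follows.
\end{proof}

The key step is to compute the distance to $C(S)$ up to a constant independent of $S$. The nonregular nodes are needed here. Put
$$e_S(y):=\sum_{w\notin W_S}R(w)y(w)^2.$$

\begin{lemma}\label{l2}
There is $M_1\ge1$ such that, for every nonempty closed $S$ and every $y\in\Y$,
$$e_S(y)\le\dd(y,C(S))^2\le M_1e_S(y).$$
\end{lemma}

\begin{proof}
The first inequality is immediate. For the second, let $y_0$ agree with $y$ on $W_S$ and vanish elsewhere, and put $a:=Dy_0$. The children of a node outside $W_S$ are outside $W_S$, so $a$ vanishes off $W_S$. For $w\in W_S$ one has $a(w)=\sum_{v\in{\rm ch}(w)\setminus W_S}y(v)$. By \eqref{CS},
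\begin{equation}\label{defect}
\|y-y_0\|^2=e_S(y),\qquad\|a\|^2\le Ke_S(y).
\end{equation}
We shall construct a bounded right inverse of $D$ on the functions supported in $W_S$.

For $w\in W_S$ choose $p\in Q_w\cap S$. For $t\ge0$ choose a cube $P_t$ of level $j(w)+3+t$ adjacent to $p$. Let $w^t$ be obtained from $w$ by deleting its last cube and appending $P_0,\dots,P_t$. Since $5b^{-3}<1$, we have $\overline{P_0}\subseteq\B[p,r_{j(w)}]$. If $w$ has a parent, then by \eqref{margin} this ball lies in the last cube of the parent. Also $P_{t+1}\Subset P_t$ and $p\in P_t$. Hence $w^t$ is a node in $W_S$, and
\begin{equation}\label{ray}
R(w^t)=b^{3(n+1)}b^{-2\gamma t}R(w).
\end{equation}

For fixed $t$, the map $w\mapsto w^t$ is at most $10^n$-to-one. Indeed, $w^t$ determines $P_0$, the level $j(w)$, and all cubes of $w$ but the last. The center of $Q_w$ is then a point of $r_{j(w)}\Z^n$ at distance less than $5r_{j(w)}$ from $c_{P_0}$.

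Let $\mathbf 1_w$ be the indicator function of the node $w$. For $u\in\mathbb H$ supported in $W_S$, put $G_tu:=\sum_{w\in W_S}u(w)\mathbf 1_{w^t}$. By \eqref{ray} and the multiplicity bound,
$$\|G_tu\|^2\le10^nb^{3(n+1)}b^{-2\gamma t}\|u\|^2.$$
Therefore $Gu:=u-\sum_{t\ge0}G_tu$ is supported in $W_S$, and $\|Gu\|\le M_0\|u\|$ with $M_0$ independent of $S$.

For any node $v$ with parent $v^-$ one has $D\mathbf 1_v=\mathbf 1_v-\mathbf 1_{v^-}$, where the last term is absent if $|v|=0$. The nodes $w$ and $w^0$ have the same parent or none, and $w^t$ is the parent of $w^{t+1}$. Telescoping gives $DG\mathbf 1_w=\mathbf 1_w$. By linearity and continuity, $DGa=a$. Consequently $y_0-Ga\in C(S)$, and \eqref{defect} yields
$$\dd(y,C(S))\le(1+M_0\sqrt K)\,e_S(y)^{1/2}.\qedhere$$
\end{proof}

The third lemma transfers distance estimates from $\Y$ back to $\X$.

\begin{lemma}\label{l3}
There is $M_2$ with the following property. If $S,S_1,\dots,S_m$ are nonempty closed sets, $x\in\X$, $\lambda\ge1$ and
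$\dd(f(x),C(S))\le\lambda\max_i\dd(f(x),C(S_i))$, then
$$\dd_1(x,S)\le(M_2\lambda)^{1/\gamma}\max_i\dd_1(x,S_i).$$
\end{lemma}

\begin{proof}
Put $\delta:=\dd_1(x,S)$ and $\rho:=\max_i\dd_1(x,S_i)$. We may assume that $\delta>0$. Let $\pi_j:=\sum_{|w|=j}R(w)f(x)(w)^2$. By \eqref{tensor},
$$0<\pi_{j+1}\le b^{-2\gamma}\pi_j.$$
Let $l$ be the least integer with $5r_l\le\delta$. Then $l\ge1$ and $\delta<5br_l$. By \eqref{adj}, $e_S(f(x))\ge\pi_l$.

Suppose that $\rho<3r_l$. Then $\rho<1$, so $\dd(x,S_i)\le\rho$ for every $i$. By \eqref{adj}, a node $w$ with $|w|=j$ contributes to $e_{S_i}(f(x))$ only if $3r_j\le\rho$, and this forces $j>l$. Hence
$$e_{S_i}(f(x))\le\pi_l\sum_{j:\,3r_j\le\rho}\Big(\frac{r_j}{r_l}\Big)^{2\gamma}\le\frac{\pi_l}{1-b^{-2\gamma}}\Big(\frac{\rho}{3r_l}\Big)^{2\gamma}.$$
The hypothesis and Lemma \ref{l2} give $\pi_l\le\lambda^2M_1\max_ie_{S_i}(f(x))$. It follows that
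$$3r_l\le\Big(\frac{\lambda^2M_1}{1-b^{-2\gamma}}\Big)^{1/(2\gamma)}\rho.$$
This inequality also holds when $\rho\ge3r_l$. Together with $\delta<5br_l$, it proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{l1}, it suffices to prove \eqref{two}, which implies (L3). The left inequality follows from (L2) and Lemma \ref{l3}.

For the right inequality, suppose that $\tau:=\tau(A_1,\dots,A_m)$ is finite. Let $l$ be the least integer with $b^{l-1}\ge4\tau$, so that $b^l<4b^2\tau$. Take $w\notin W_A$ and a descendant $v$ of $w$ with $|v|=|w|+l$. Let $w'$ be the child of $w$ from which $v$ descends, and let $c$ be the center of $Q_v$. Since $c\in Q_{w'}$ and $Q_w$ misses $A$, \eqref{margin} gives
$$\dd_1(c,A)\ge r_{j(w')}\ge b^{l-1}r_{j(v)}\ge4\tau r_{j(v)}.$$
Thus $\dd(c,A_i)\ge4r_{j(v)}$ for some $i$, which means that $v\notin W_{A_i}$.

Now let $y\in\Y$. Applying $Dy=0$ and \eqref{CS} $l$ times, we get
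$$R(w)y(w)^2\le K^l\sum_vR(v)y(v)^2,$$
where $v$ runs over these descendants. Distinct nodes $w$ have disjoint sets of such descendants. Summing over $w\notin W_A$, we obtain $e_A(y)\le K^l\sum_ie_{A_i}(y)$. By \eqref{K} and Lemma \ref{l2},
$$\dd(y,C(A))^2\le M_1(4b^2\tau)^{2\sigma}\sum_{i=1}^m\dd(y,C(A_i))^2.$$
This gives the right inequality in \eqref{two}.
\end{proof}

We can now state the counterpart of Theorem A for arbitrary closed sets.

\begin{theorem}\label{chip}
Let $\X$ be finite-dimensional, and let $\NN$ be the lifted normal cone of the lifting constructed above. Closed sets $A_1,\dots,A_m\subseteq\X$ are subtransversal at $\bar x\in A$ if and only if
\begin{equation}\label{lchip}
\NN(A,\bar x)=\sum_{i=1}^m\NN(A_i,\bar x).
\end{equation}
\end{theorem}

\begin{proof}
\emph{The necessity part.} The inclusion $\supseteq$ always holds, since $\NN(A,\bar x)$ is a subspace containing each $\NN(A_i,\bar x)$. Let $y^*\in\NN(A,\bar x)$. Choose $r$ so small that \eqref{sub} holds and $y^*\in C(S)^\perp$, where $S:=A\cap\B[\bar x,r]$. The closed sets
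$$S_i:=S\cup(A_i\cap\B[\bar x,r/4])\subseteq A_i$$
have intersection $S$. If $\|x-\bar x\|<r/2$, then
$$\dd(x,S)=\dd(x,A)\le\tau\max_i\dd(x,S_i).$$
If $\|x-\bar x\|\ge r/2$, then $\dd(x,\B[\bar x,r/4])\ge\|x-\bar x\|/2\ge\dd(x,S)/2$, and so $\dd(x,S)\le2\dd(x,S_i)$. Hence $\tau(S_1,\dots,S_m)<\infty$. By (L2), (L3) and Lemma \ref{lin},
$$y^*\in\sum_iC(S_i)^\perp\subseteq\sum_iC(A_i\cap\B[\bar x,r/4])^\perp\subseteq\sum_i\NN(A_i,\bar x).$$

\emph{The sufficiency part.} For $j\ge1$ put $A_{i,j}:=A_i\cap\B[\bar x,1/j]$ and
$$F_j:=j\sum_{i=1}^m\big(C(A_{i,j})^\perp\cap\B_{\Y^*}\big).$$
These sets are convex, symmetric and weak$^*$ compact. By \eqref{lchip}, they cover the Banach space $C(A)^\perp\subseteq\NN(A,\bar x)$. Baire's theorem gives $j$ and $\varepsilon\in(0,1)$ with $C(A)^\perp\cap\varepsilon\B_{\Y^*}\subseteq F_j$. Passing to support functions, we get
$$\varepsilon\,\dd(y,C(A))\le j\sum_i\dd(y,C(A_{i,j}))\qquad\forall y\in\Y.$$
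By Lemma \ref{l3}, there is $\tau$ such that $\dd_1(x,A)\le\tau\max_i\dd_1(x,A_{i,j})$ for all $x$. If $\|x-\bar x\|<1/(2j)$, then $\dd_1(x,A)=\dd(x,A)$ and $\dd_1(x,A_{i,j})=\dd(x,A_i)$. This proves \eqref{sub}.
\end{proof}

We turn to restrictions that apply to every convex lifting. Two of them rest on the following observation.

\begin{lemma}\label{sep}
Let $(\Y,f,C)$ be a convex lifting of a Banach space $\X$. There are $\eta>0$ and a closed ball $U\not\ni0$ of positive radius with the following property. Let $F_1,F_2\subseteq U$ be nonempty and disjoint, and let distinct points of $F_1\cup F_2\cup\{0\}$ be at distance at least $h\in(0,1]$. Then the sets $A_i:=F_i\cup\{0\}$ satisfy $\tau(A_1,A_2)\le2/h$ and
$$\eta\le\kappa(C(A_1),C(A_2))\,\|y_1-y_2\|\qquad\text{whenever }y_i\in\conv f(F_i).$$
\end{lemma}

\begin{proof}
Fix $x_0\ne0$. By (L1), $2\eta:=\dd(f(x_0),C(\{0\}))$ is positive. Choose $U\not\ni0$ centered at $x_0$ with $f(U)\subseteq\B[f(x_0),\eta]$.

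If $\rho:=\max_i\dd_1(x,A_i)<h/2$, then $\B(x,h/2)$ contains exactly one point of $A_1\cup A_2$. This point lies in both sets, so $\dd_1(x,A_1\cap A_2)=\rho$. Otherwise $\dd_1(x,A_1\cap A_2)\le1\le2\rho/h$. Thus $\tau(A_1,A_2)\le2/h$.

The last assertion holds because $y_i\in C(A_i)$, $C(A_1)\cap C(A_2)=C(\{0\})$ and $\dd(y_1,C(\{0\}))\ge\eta$.
\end{proof}

\begin{theorem}\label{sharp}
Let $\dim\X=n<\infty$, let $k\ge0$ be an integer and let $\sigma>0$. The following are equivalent:
\begin{itemize}
\item[\rm(i)] $\sigma>k+n/2$;
\item[\rm(ii)] $\X$ has a linear lifting into a Hilbert space of class $C^k$ and order $\sigma$;
\item[\rm(iii)] $\X$ has a convex lifting into a Hilbert space of class $C^k$ and order $\sigma$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{main} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is trivial.

(iii)$\Rightarrow$(i): Work in $\R^n$ with the maximum norm, and take $U$ and $\eta$ from Lemma \ref{sep}. There is $c>0$ such that, for all small $h$, one can find $N\ge ch^{-n}$ distinct points $x_1,\dots,x_N\in(k+2)h\Z^n$ with
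$$x_{l,t}:=x_l+the_1\in U\qquad(0\le t\le k+1).$$
Here $e_1$ is the first coordinate vector. The points $x_{l,t}$ are distinct nonzero points of $h\Z^n$. Put
$$\Delta_l:=\sum_{t=0}^{k+1}(-1)^t\binom{k+1}tf(x_{l,t}).$$
Up to sign, $\Delta_l$ is $h^k$ times an average of the differences $\partial_1^kf(x+he_1)-\partial_1^kf(x)$ with $x,x+he_1\in U$. Hence $\|\Delta_l\|\le h^k\omega(h)$, where $\omega$ is the modulus of continuity of $\partial_1^kf$ on the compact set $U$. By the parallelogram law, there are signs $\epsilon_l$ with $\|\sum_l\epsilon_l\Delta_l\|\le\sqrt Nh^k\omega(h)$.

Let $F_1$ consist of the points $x_{l,t}$ with $\epsilon_l(-1)^t=1$, and $F_2$ of the remaining ones. The binomial coefficients with $t$ of a given parity sum to $2^k$. Therefore
$$y_i:=\frac1{2^kN}\sum_{x_{l,t}\in F_i}\binom{k+1}tf(x_{l,t})\in\conv f(F_i),\qquad\|y_1-y_2\|\le N^{-1/2}h^k\omega(h).$$
Lemma \ref{sep} now gives $\eta\le M(2/h)^\sigma c^{-1/2}h^{k+n/2}\omega(h)$. Since $\omega(h)\to0$ as $h\downarrow0$, this forces $\sigma>k+n/2$.
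\end{proof}

It would be simpler to take for $C(S)$ a hull of $f(S)$, as is done with reproducing kernels. The next theorem rules this out.

\begin{theorem}\label{hull}
Let $3\le n=\dim\X<\infty$, and let $(\Y,f,C)$ be a convex lifting of some order $\sigma$ into a Hilbert space. Then $C$ is neither the map $S\mapsto\overline{\conv}f(S)$ nor the map $S\mapsto\overline{\rm span}f(S)$.
\end{theorem}

\begin{proof}
We use a discrete form of the classical length--area argument. Suppose that $C$ is one of these two maps, and work in $\R^n$ with the maximum norm.

In the convex hull case let $\ell_2\equiv1$. In the span case $f(0)\ne0$ by (L1), and we take a continuous linear functional $\ell_2$ with $\ell_2(f(0))=1$. Choose $s>0$ such that $\ell_2\circ f\ge1/2$ on $V:=[0,s]^n$. Since $f(se_1)\notin C(\{0\})$, there is a continuous affine function $\ell_1$, linear in the span case, which vanishes at $f(0)$ but not at $f(se_1)$. Put $g:=(\ell_1\circ f)/(\ell_2\circ f)$ on $V$.

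The functions $\psi_c:=\ell_1-c\ell_2$, $c\in g(V)$, have a common Lipschitz constant $L$. By the assumed form of $C$, the function $\psi_c$ vanishes on $C(S)$ whenever $S\subseteq g^{-1}(c)$.

Divide $V$ into $N^n$ closed cubical cells of side $h:=s/N$. Group them by the parity of their position into $2^n$ classes, so that distinct cells of one class are at distance at least $h$. Fix a class and $c\in g(V)$, and consider its cells $I$ with $\min_Ig\le c<\max_Ig$, assuming there are some. In each such cell choose $a_I$ with $g(a_I)=c$ and $x_I$ with $g(x_I)=\max_Ig$. Put $t_I:=g(x_I)-c>0$ and $p_I:=t_I/\sum_Jt_J$. If $\omega$ is the modulus of continuity of $f$ on $V$, there are signs $\epsilon_I$ with
$$\Big\|\sum_I\epsilon_Ip_I\big(f(x_I)-f(a_I)\big)\Big\|\le\omega(h)\Big(\sum_Ip_I^2\Big)^{1/2}.$$

Let $A$ be the set of all $a_I$, and put $A_1:=A\cup\{x_I:\epsilon_I=1\}$ and $A_2:=A\cup\{x_I:\epsilon_I=-1\}$. Then $A_1\cap A_2=A$, and we claim that $\tau(A_1,A_2)\le3$. Given $x$, take nearest points to $x$ in $A_1$ and $A_2$, and let $\rho:=\max_i\dd(x,A_i)$. If one of them lies in $A$, then $\dd(x,A)\le\rho$. Otherwise they lie in different cells, so $h\le2\rho$ and $\dd(x,A)\le\rho+h\le3\rho$. This proves the claim, and hence $\kappa(C(A_1),C(A_2))\le\kappa_0:=3^\sigma M$.

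Define
$$y_1:=\sum_{\epsilon_I=1}p_If(x_I)+\sum_{\epsilon_I=-1}p_If(a_I)\in C(A_1),$$
and define $y_2\in C(A_2)$ with the two signs interchanged. Since $\psi_c$ vanishes on $C(A)$,
$$\frac12\sum_Ip_It_I\le\psi_c(y_1)+\psi_c(y_2)\le2L\kappa_0\|y_1-y_2\|\le2L\kappa_0\,\omega(h)\Big(\sum_Ip_I^2\Big)^{1/2}.$$
Thus $\sum_It_I^2\le16L^2\kappa_0^2\omega(h)^2$. Sum this over the classes and integrate over $c\in g(V)$. With $\osc_Ig:=\max_Ig-\min_Ig$, we obtain
\begin{equation}\label{osc}
\sum_{\text{all cells }I}(\osc_Ig)^3\le48\cdot2^nL^2\kappa_0^2\,\omega(h)^2\osc_Vg\longrightarrow0\qquad(N\to\infty).
\end{equation}

On the other hand, $g(0)\ne g(se_1)$. So there are $\theta\in(0,1)$ and $\beta>0$ with $|g(s,x')-g(0,x')|\ge\beta$ for all $x'\in[0,\theta s]^{n-1}$. Consequently, in each of at least $(\theta N)^{n-1}$ rows of $N$ cells parallel to $e_1$, the oscillations sum to at least $\beta$. By H\"older's inequality, the left side of \eqref{osc} is at least $\theta^{n-1}\beta^3N^{n-3}$. This contradicts \eqref{osc}, since $n\ge3$.
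\end{proof}

Finally, we consider infinite-dimensional spaces. If nothing is required of the target, a lifting is easily obtained from the Lipschitz-free space.

\begin{proposition}\label{free}
Every Banach space $\X$ has a linear lifting of order $1$ for which subtransversality at $\bar x$ is equivalent to \eqref{lchip}.
\end{proposition}

\begin{proof}
Give $\X$ the metric $\min\{2,\|x-x'\|\}$ and add a base point at distance $1$ from all other points. Let $\Y$ be the Lipschitz-free space of this bounded complete metric space. Its dual consists of the bounded Lipschitz functions $u$ on $\X$, with norm $\max\{\|u\|_\infty,{\rm Lip}\,u\}$. Put $f(x):=\delta_x$ and $C(S):=\overline{\rm span}f(S)$. Then $C(S)^\perp$ consists of the functions vanishing on $S$, and therefore
\begin{equation}\label{iso}
\dd(f(x),C(S))=\dd_1(x,S).
\end{equation}
This gives (L1), and Lemma \ref{ap} gives (L2). Writing $\tau$ and $\kappa$ for the two constants in (L3), we also get $\tau\le\kappa$.

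Suppose that $\tau<\infty$, and let $u\in C(A)^\perp$ have norm at most $1$. Put $h_0:=0$, $h_i:=\tau\max_{t\le i}\dd_1(\cdot,A_t)$ and $v_i:=\max\{-h_i,\min\{u,h_i\}\}$. Then $v_0=0$ and $\|v_i\|\le\tau$. Also $v_m=u$, because $|u|\le\dd_1(\cdot,A)\le h_m$. On $A_i$ we have $h_i=h_{i-1}$, so $v_i-v_{i-1}\in C(A_i)^\perp$. The decomposition $u=\sum_i(v_i-v_{i-1})$ shows that $\kappa\le2m\tau$. Thus (L3) holds and the lifting has order $1$.

The proof of Theorem \ref{chip} now applies, with \eqref{iso} in place of Lemma \ref{l3}.
\end{proof}

The target in \eqref{cc} was assumed to be Asplund in \cite{WTY}. For liftings, this requirement characterizes finite-dimensional spaces.

\begin{theorem}\label{asplund}
For a Banach space $\X$, the following are equivalent:
\begin{itemize}
\item[\rm(i)] $\X$ is finite-dimensional;
\item[\rm(ii)] $\X$ has a linear lifting of class $C^1$ into a Hilbert space;
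\item[\rm(iii)] $\X$ has a convex lifting into an Asplund space;
\item[\rm(iv)] $\X$ has a convex lifting into a space containing no isomorphic copy of $\ell^1$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{main} gives (i)$\Rightarrow$(ii). The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) hold because Hilbert spaces are Asplund and separable subspaces of Asplund spaces have separable duals.

(iv)$\Rightarrow$(i): Suppose that $\dim\X=\infty$, and take $U$ and $\eta$ from Lemma \ref{sep}. By Riesz's lemma, $U$ contains a sequence $(x_l)$ whose terms are at distance at least some $h\in(0,1]$ from each other and from $0$. The set $f(U)$ is bounded by the choice of $U$. By Lemma \ref{ros}, we may therefore assume that $(f(x_l))$ is weakly Cauchy.

Let $F_1$ and $F_2$ consist of the terms with even and odd indices. Since $f(x_{2l})-f(x_{2l+1})\to0$ weakly, Mazur's theorem gives $y_i\in\conv f(F_i)$ with $\|y_1-y_2\|$ arbitrarily small. By Lemma \ref{sep}, the sets $A_i=F_i\cup\{0\}$ have $\tau(A_1,A_2)<\infty$, whereas $\kappa(C(A_1),C(A_2))$ cannot be finite. This contradicts (L3).
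\end{proof}

\section{Applications to Cyclic Projections and Error Bounds}

In this section $\X$ is finite-dimensional, and all liftings are those constructed for Theorem \ref{main}.

We first show that the link between subtransversality and linear convergence extends to arbitrary closed sets when the projections are performed in $\Y$. Let $P_i$ and $P$ be the orthogonal projections onto $C(A_i)$ and $C(A)$, and let $T:=P_m\cdots P_1$. Each $P_i$ depends on $A_i$ alone. The operator $P$ determines the intersection, since $A=\{x:Pf(x)=f(x)\}$.

\begin{theorem}\label{cyc}
Let $A_1,\dots,A_m$ be closed sets with nonempty intersection $A$, at least one of which is bounded. The following are equivalent:
\begin{itemize}
\item[\rm(i)] $\{A_1,\dots,A_m\}$ is subtransversal at every point of $A$;
\item[\rm(ii)] $\{C(A_1),\dots,C(A_m)\}$ has the strong CHIP at some point of $C(A)$;
\item[\rm(iii)] $\{C(A_1),\dots,C(A_m)\}$ has the strong CHIP at every point of $C(A)$, and the normal cones have property (G) with a common constant;
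\item[\rm(iv)] there is $q\in[0,1)$ such that $\|T^j-P\|\le q^j$ for all $j\ge1$.
\end{itemize}
In (iv) one may take $q^2=1-(Mm\tau^\sigma)^{-2}$, where $\tau=\tau(A_1,\dots,A_m)$ and $M$ is the constant in \eqref{two}.
\end{theorem}

\begin{proof}
By Lemma \ref{loc}(ii) and (L3), statement (i) is equivalent to $\kappa(C(A_1),\dots,C(A_m))<\infty$. The normal cone of a subspace is the same at all its points, so (L2) and Lemma \ref{lin} give the remaining equivalences. The value of $q$ comes from Lemma \ref{lin}(ii) and \eqref{two}.
\end{proof}

\begin{remark}
The same proof with Lemma \ref{loc}(i) gives a local statement without any boundedness assumption. The collection is subtransversal at $\bar x$ if and only if, for some $r>0$, the sets $A_i^r$ satisfy one, and hence all, of (ii)--(iv).
\end{remark}

Next, let $\varphi_1,\dots,\varphi_m:\X\to\R$ be locally Lipschitz, and consider the system
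\begin{equation}\label{sys}
\varphi_1(x)\le0,\ \dots,\ \varphi_m(x)\le0
\end{equation}
with solution set $A$. It has a \emph{local error bound} at $\bar x\in A$ if there is $\eta>0$ such that $\dd(x,A)\le\eta\sum_i\varphi_i(x)^+$ for all $x$ near $\bar x$, where $t^+:=\max\{t,0\}$. For convex-composite functions, \cite[Theorem 4.2]{WTY} characterizes this by uniformly bounded multipliers at all solutions near $\bar x$. The next criterion needs no such structure and involves only $\bar x$.

\begin{theorem}
In $\X\times\R$, let $E_0:=\X\times\{0\}$, let $E_i$ be the epigraph of $\varphi_i$, and let $\bar z:=(\bar x,0)$ with $\bar x\in A$. The system \eqref{sys} has a local error bound at $\bar x$ if and only if
$$\NN(A\times\{0\},\bar z)=\sum_{i=0}^m\NN(E_i,\bar z).$$
\end{theorem}

\begin{proof}
Since $\bigcap_{i=0}^mE_i=A\times\{0\}$, by Theorem \ref{chip} it suffices to show that the error bound is equivalent to subtransversality of $\{E_0,\dots,E_m\}$ at $\bar z$. Use the norm $\|x\|+|t|$, and let $L\ge1$ be a common Lipschitz constant of the $\varphi_i$ near $\bar x$. For $z=(x,t)$ near $\bar z$, the nearest points to $z$ in $E_i$ are also near $\bar z$. Hence
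$$\dd(z,E_i)\le(\varphi_i(x)-t)^+\le L\,\dd(z,E_i)\qquad(1\le i\le m).$$
Moreover, $\dd(z,E_0)=|t|$ and $\dd(z,A\times\{0\})=\dd(x,A)+|t|$. Taking $t=0$ shows that subtransversality implies the error bound. Conversely, the error bound and the inequality $\varphi_i(x)^+\le(\varphi_i(x)-t)^++|t|$ give
$$\dd(z,A\times\{0\})\le\eta L\sum_{i=1}^m\dd(z,E_i)+(m\eta+1)\,\dd(z,E_0).\qedhere$$
\end{proof}

\section{Conclusions}

In finite dimensions, all closed sets are preimages of closed subspaces of a Hilbert space under one smooth mapping. Their subtransversality is exactly the strong CHIP of the lifted normal cones. Thus the nonconvex theory reduces to the theory of closed sums of subspaces, where property (G) is automatic. For $C^k$ liftings into a Hilbert space, the critical exponent of this reduction is $k+n/2$. In infinite dimensions the reduction remains possible, but only into spaces containing $\ell^1$.

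These results are structural. The lifted cones lie in an infinite-dimensional space and do not reduce to the classical normal cones when the sets are convex. We make no claim that the projections of Section 4 are cheap to compute. Theorem \ref{hull} also leaves open whether the plane has a Hilbert space lifting of finite order given by hulls.

\end{document}
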